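# Limits on the Compactness of Trajectory-Consistent MAXQ Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove unconditional lower bounds for task hierarchies that are consistent with their trajectories, as those of the HI-MAT algorithm are. Subtasks may be shared and abstractions need not be safe, but each task must choose children and terminate using only its own variables. We give stochastic domains with $n$ variables, optimal trajectories of length $l$, and a linear value function. In these domains, a consistent hierarchy that reaches the goal with constant probability either has a task with $\Omega(\sqrt{n/\log l})$ variables or has height $\Omega(l/n^2)$. On instances with $n=\Theta(\log^3 l)$, its tables need $\tilde\Omega(l)$ entries. On related instances, reproducing even one trajectory that is known in advance needs $\tilde\Omega(\sqrt l)$ entries. General constructions, which preserve the policy but are not necessarily safe, match the bounds on variables and on entries up to polylogarithmic factors in $l$.

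## 1. Introduction

A task hierarchy helps in reinforcement learning when each of its tasks can ignore most of the state. In the MAXQ framework (Dietterich, 2000), a task has its own variables, termination predicate and children. Its table grows exponentially with the number of those variables. A useful hierarchy therefore has few tasks, each with few variables.

Mehta et al. (2008) analyze both quantities for HI-MAT, which induces a hierarchy from action models and one successful trajectory. A trajectory of length $l$ yields at most $2l$ subtasks. For maximally sparse models, they show that the largest table is minimal among the safe hierarchies that are *consistent* with the trajectory. This guarantee is relative, and the root may still keep all $n$ variables. They point to two possible sources of further savings: funnel abstractions, in which a parent drops variables that its children use, and the merging of similar subtasks.

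In this paper, we ask how much such savings can achieve while consistency is retained. We allow arbitrary sharing and any choice of variables for each task. We replace safety by the weaker demand that a task's variables determine its local policy and its termination. Our lower bounds hold in an explicit family of stochastic domains. Our upper bounds hold when the goal is a single variable, the policy has a branching program of size $\beta$, and that program names a constant number of variables in which each step is visible (Definition 2).

We obtain three results.

1. **Variables per task.** With a constant probability of failure, $O(\sqrt{n\log l})$ variables per task always suffice for a height polynomial in $n$ and $\beta$. Below a constant multiple of $\sqrt{n/\log l}$ variables, the height may have to be $\Omega(l/n^2)$.
2. **Total table size.** Up to factors polynomial in $n$ and $\beta$, the worst-case size is $\sqrt l$ for reproducing one given cycle-free trajectory. It is $l$ for succeeding on a fresh trajectory with constant probability.
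3. **The cost of completing subtasks.** If a terminating task may abort its descendants, size $O(n+\beta)$ suffices. Without aborts, reaching the goal with probability one can require size $2^{\Omega(\sqrt n)}$ when $\beta=O(n)$, even if consistency is not enforced.

## 2. Background and Related Work

States are assignments to $n$ Boolean variables. There is a fixed start state, and the goal is $g=1$ for a designated variable $g$. A hierarchy is a rooted directed acyclic graph whose leaves are primitive actions. A composite task $T$ *reads* a set $X_T$ of variables. Its termination predicate $G_T$ and its local policy $\pi_T$, which selects a child, are functions of these variables. We regard the local policies as part of the hierarchy. A task is *terminal* at $s$ if $G_T(s)$ holds, and the root is terminal exactly at the goal.

Mehta et al. (2008) call a trajectory consistent with a hierarchy if it can be parsed recursively as follows. The root covers the whole trajectory. Each composite task is terminal at the last state of its segment and at no earlier state of it. Its segment is a concatenation of segments covered by its children, and a primitive action covers one step that uses it. As here, HI-MAT counts the variables of a termination predicate among those of its task.

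Their analysis is the closest earlier work, and we know of no earlier absolute lower bound for consistent hierarchies with unrestricted sets of variables. Dietterich (2000) and Marthi et al. (2006) give sufficient conditions for small abstractions. Allender et al. (2002), Liberatore (2004), and Bäckström and Jonsson (2012) limit the compactness of value functions, policies and plans under complexity assumptions. In our domains the flat policy and the value function are both compact, so the cost comes from the hierarchy alone.

Sutton et al. (1999) and Liu and Jing (2026) study how interruption improves the return of a fixed hierarchy, whereas we bound the size of all hierarchies for a fixed problem. There is also an analogy with structured programming, where loops with multilevel exits express programs that while loops without auxiliary variables cannot (Peterson et al., 1973; Kozen & Tseng, 2008). Our proofs use none of these results.

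## 3. Measuring MAXQ Hierarchies

### 3.1. Definitions and Notation

The *width* of a hierarchy is $\max_T|X_T|$. Its *height* is the largest number of composite tasks on a path. Its *size* is $\sum_T2^{|X_T|}$, the number of abstract states over all composite tasks. The size is at least the height and at least $2^{\text{width}}$.

Execution maintains a stack, which initially holds the root. We list the stack from the root downward, so the *last* task is the deepest. Each state is processed by Algorithm 1.

**Algorithm 1** Process($s$)

1. While the last task is terminal at $s$, remove it. If the stack becomes empty, **succeed**.
2. If some remaining task is terminal at $s$, **fail**.
3. While the last task $T$ selects a composite child $\pi_T(s)$: **fail** if that child is terminal at $s$, and push it otherwise.
4. Execute the primitive action selected by the last task.

**Definition 1** *A hierarchy* reproduces *a trajectory if Algorithm 1, applied to its states, executes its actions and succeeds at its last state.*

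The intervals during which tasks are on the stack then form a consistent parse. Conversely, Algorithm 1 traces any consistent parse whose children are those selected by the local policies. Thus Definition 1 says that the trajectory is consistent with the hierarchy and that the abstractions suffice to choose the parse. Some such condition is needed, because a root that reads only $g$ and has every action as a child admits a parse of every successful trajectory.

We use Algorithm 1 unless we name one of two variants. *Call-and-return* execution omits line 2. *Aborting* execution replaces lines 1 and 2 by removing the first terminal task and everything after it. The general MAXQ framework permits aborts (Dietterich, 2000), but a consistent parse contains none.

A parent need not read its children's variables, so the model includes the funnel abstractions described by Mehta et al. If a parent chooses by evaluating its children's values or predicates at the full state, however, the variables that affect its choice count toward $X_T$.

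**Definition 2** *A* guide *for a policy is an acyclic branching program whose internal nodes each test one variable and whose sinks are pairs $(a,W)$, where $W$ is a set of at most $d$ variables. At each non-goal state it reaches a sink such that $a$ is the policy's action, and every outcome of $a$ that changes the state changes a variable in $W$. Its size $\beta$ is its number of nodes.*

We treat $d\ge1$ as a constant. If each action can modify at most $d$ variables, any branching program for the policy gives a guide.

A step that leaves the state unchanged also leaves the stack unchanged, so its action is repeated. We omit such steps from trajectories. A policy has *horizon* $l$ if, with probability one, it reaches the goal after at most $l$ of the remaining steps.

### 3.2. The Switchboard Domain

The parameters are a power of two $m\ge2$, an integer $b\ge1$, and $p\in(0,1)$. There are $m$ jobs and $m$ switches, both indexed by bit strings of length $\log_2m$. Job $j$ has a counter $c_j$ with $b+1$ bits, and it is finished when its top bit is set. Switch $u$ is a single bit $z_u$. All variables start at zero.

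The *active* job is
$$\sigma=\bigoplus_{u:\,z_u=1}u,$$
the Hamming syndrome of the switches. If job $\sigma$ is finished, the lowest unfinished job is active instead.

There is one unit-cost action Work($j$) per job. If $j$ is inactive, it changes nothing. Otherwise it increments $c_j$, sets $g$ if all jobs are now finished, and flips each switch independently with probability $q$, where $(1-q)^m=1-p$. Like the Bitflip domain of Mehta et al., these dynamics test parities. They form a dynamic Bayesian network whose conditional distributions have decision diagrams of polynomial size.

We have
$$n=m(b+2)+1,\qquad l=m2^b.$$
The optimal policy works on the active job, and its cost-to-go $l-\sum_jc_j$ is linear in the state bits. Every optimal trajectory has exactly $l$ steps and distinct states. It is also non-redundant, since no shorter action sequence can reach the goal. The policy has a guide with $\beta=O(m^2)$ and $d=1$: accumulate $\sigma$, check the top bits, and let $W$ be the lowest bit of the active counter.

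A hierarchy that works on an inactive job does so forever, and we count this as failure. Hence a hierarchy succeeds exactly when it reproduces the random optimal trajectory.

## 4. Theoretical Analysis

### 4.1. Lower Bounds

**Theorem 1** *Consider Switchboard with $m\ge512$ and $p\le1/m$. A hierarchy of width at most $\sqrt m/20$ and height at most $1/(16p)$ succeeds with probability at most*
$$3\exp\!\left(-\frac{pl}{1200\,m^2}\right).$$

A shallow hierarchy can work on one job for a long time only by looping. An unseen switch then strands a task on the stack, waiting for that job's counter. Such tasks accumulate until the deepest one cannot read all of their jobs. When a job that it does not read resumes, an ancestor terminates without it.

To make this precise, let $h$ be the height, and set
$$k=\lfloor\sqrt m/20\rfloor,\qquad K=4k,\qquad L=\lceil3/p\rceil.$$
We feed the hierarchy the states of an *endless process*, in which the active job is always worked on and the counters run modulo $2^b$. No job ever finishes. The first $2^b-1$ steps have the same distribution as in the true optimal trajectory.

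Cut the process into *phases*, each ending with a step that flips some switch. A phase works on one job, has a duration $D$, and ends by flipping a nonempty set $Z$. All durations and flip sets are mutually independent. Since $D$ is geometric and $p\le1/512$,
$$\Pr(D=t)\le p,\qquad \tfrac1{25}\le\Pr(D>L)=(1-p)^L\le\tfrac1{16}.\tag{1}$$
Conditioning on the lowest-indexed member of $Z$ gives $\Pr(|Z|>1)\le p$. By symmetry,
$$\frac{1-p}{m}\le\Pr(Z=\{z_u\})\le\frac1m.\tag{2}$$
Flipping only $z_u$ changes the active job from $j$ to $j\oplus u$.

Suppose a phase begins at state $v_0$ with job $j$. Its *quiet continuation* is $v_0,\dots,v_L$, where $v_t$ is $v_0$ with $t$ added to $c_j$. The phase is *doomed* if execution has already failed or would fail on this continuation. This is determined when the phase begins.

For a phase that is not doomed and for $1\le t\le L$, consider the processing of $v_t$ in the quiet continuation. Let $P_t$ be the last task on the stack after line 1. Let $Q_t$ be the child of $P_t$ removed by line 1, if there is one, and let $R_t=\pi_{P_t}(v_t)$. Put
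$$U_t=X_{P_t}\cup X_{Q_t}\cup X_{R_t},$$
where absent and primitive tasks contribute nothing. Call $t$ *bad* if $R_t$ is composite and is terminal at none of $v_t,\dots,v_L$.

**Lemma 1** *In a phase that is not doomed, at most $h$ values of $t$ are bad. If $D=t\le L$ and $Z\cap U_t=\emptyset$, then at the first state of the next phase either execution fails or $P_t$ selects $R_t$.*

**Proof:** For each bad $t$, the task pushed by $P_t$ at $v_t$ is still on the stack after $v_L$. These tasks occupy different positions, so there are at most $h$ of them.

For the second claim, the actual state and $v_t$ are processed from the same stack, and they agree on $U_t$. Thus $P_t$ is not terminal and remains. If $Q_t$ exists, it is terminal, so either line 1 removes it or line 2 fails. In the absence of failure, $P_t$ is therefore the last task, and it selects $R_t$. □

**Lemma 2** *Conditioned on any history up to the start of a phase, one of the $K+2$ phases beginning with it is doomed with probability at least $k/(2m)$.*

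**Proof:** Number these phases $1,\dots,K+2$, with jobs $j_i$, durations $D_i$ and flip sets $Z_i$. Suppose that phase $i\le K$ is not doomed and that $D_i\le L$. Write $R^i$ and $U^i$ for its $R_{D_i}$ and $U_{D_i}$, and define
$$J^i=\{j_i\}\cup\{j: R^i\text{ reads a bit of }c_j\}\cup\{j_i\oplus u: R^i\text{ reads }z_u\}.$$
Then $|U^i|\le3k$ and $|J^i|\le k+1$. Call such a phase a *trap* if

- $D_i$ is not bad, and
- each of $Z_i,\dots,Z_K$ is a single switch outside $U^i$ that leads to an active job outside $J^i$.

*Most phases are doomed or are traps.* The sets $U^i$ and $J^i$ are fixed before $Z_i$ is drawn. By (2), each of $Z_i,\dots,Z_K$ violates the second condition with conditional probability at most
$$p+\frac{3k}m+\frac{k+1}m\le\frac{6k}m.$$
By (1) and Lemma 1, the probability that phase $i$ is neither doomed nor a trap is at most
$$\frac1{16}+hp+\frac{24k^2}m\le\frac3{16}.$$
By Markov's inequality, with probability at least $5/8$ there are at most $2k$ such phases among the first $K$. This event is determined at the start of phase $K+1$. Fix a history in it. If one of phases $1,\dots,K+1$ is doomed, we are done. Otherwise there are at least $2k$ traps.

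*Each trap strands a task.* Let $i$ be a trap. Phase $i+1$ is not doomed, so by Lemma 1 $R^i$ is selected at its first state. If $R^i$ were primitive, it would be Work($j_i$), because the quiet continuation of phase $i$ does not fail. That action would fail, since $j_{i+1}\ne j_i$. Hence $R^i$ is composite and is pushed.

Since $D_i$ is not bad, adding some number between $1$ and $L$ to $c_{j_i}$ makes $R^i$ terminal. In particular, $R^i$ reads a bit of $c_{j_i}$. By the definition of a trap, its variables keep their values from the time it is pushed to the end of phase $K+1$, except possibly for the flips $Z_{K+1}$. So it stays on the stack during phase $K+1$. Different traps have different jobs, since $j_i\in J^i$.

*One more flip exposes a stranded task.* Let $R^*$ be the task of the latest trap. It lies below the tasks of all other traps. For each trap $i$, put $u_i=j_i\oplus j_{K+1}$. These indices are distinct. The task $R^i$ does not read $z_{u_i}$, because $j_{K+1}\notin J^i$.

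Each variable of $R^*$ is a bit of $c_{j_i}$ or is $z_{u_i}$ for at most one trap $i$. So there are at least $k$ traps for which $R^*$ reads neither. None of them is the latest trap, whose counter $R^*$ does read.

Suppose that $Z_{K+1}=\{z_{u_i}\}$ for one of these traps. Then phase $K+2$ works on $j_i$, and it begins with the variables of $R^i$ and $R^*$ unchanged. In its quiet continuation $R^*$ is never terminal, so line 1 removes neither $R^*$ nor its ancestor $R^i$. But $R^i$ becomes terminal within $L$ steps, and then line 2 fails if execution has not failed sooner. Hence phase $K+2$ is doomed.

By (2), the overall probability is at least $\frac58\cdot\frac{k(1-p)}m\ge\frac k{2m}$. □

**Proof of Theorem 1:** Group the phases into blocks of $K+2\le6k$. The first doomed phase of a block is recognized before its duration is drawn. By (1), it follows its entire quiet continuation with probability at least $1/25$. By Lemma 2, whatever the earlier history, execution has failed by the end of the block with probability at least $\delta=k/(50m)$.

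The number of phases completed in the first $2^b-1$ steps is binomial with mean $M=p(2^b-1)\ge pl/(2m)$. By the Chernoff bound, it is below $M/2$ with probability at most $e^{-M/8}$. Otherwise, success requires surviving the first $\lfloor M/(12k)\rfloor$ blocks. The probability of success is therefore at most
$$e^{-M/8}+(1-\delta)^{M/(12k)-1}\le e^{-M/8}+2e^{-M/(600m)}\le3e^{-pl/(1200m^2)}.\qquad\square$$

**Corollary 1** *Fix $\varepsilon\in(0,1)$. For $m\ge512$ and $2^b\ge1200m^2\ln(3/\varepsilon)$, there is a $p$ such that every hierarchy that succeeds in Switchboard with probability greater than $\varepsilon$ has*
$$\text{width}>\frac{\sqrt m}{20}=\Omega\!\left(\sqrt{\frac n{\log l}}\right)\quad\text{or}\quad\text{height}>\frac{l}{19200\,m^2\ln(3/\varepsilon)}=\Omega\!\left(\frac l{n^2}\right).$$

**Proof:** Apply Theorem 1 with $p=1200m^2\ln(3/\varepsilon)/l\le1/m$. □

The probability in Theorem 1 can be made small enough for a union bound over all small hierarchies. This covers the setting of HI-MAT, where the hierarchy is chosen after the trajectory is seen.

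**Corollary 2** *Let $m$ be the least power of two with $m\ge400b^2$, so that $n=\Theta(\log^3l)$, and let $b\to\infty$.*

*(a) For each fixed $\varepsilon\in(0,1)$ there is a $p$ such that every hierarchy that succeeds with probability greater than $\varepsilon$ has size $\Omega(l/\log^4l)$.*

*(b) There is a $p$ such that, with probability $1-o(1)$ over the optimal trajectory, every hierarchy that reproduces that trajectory has size $\Omega(\sqrt l/\log^{5/2}l)$.*

**Proof:** Here $b=\Theta(\log l)$ and $m<800b^2$. For (a), Corollary 1 gives either width greater than $b$, and hence size greater than $2^b=l/m$, or height $\Omega(l/b^4)$.

For (b), let $N=\lfloor c\sqrt{l/b^5}\rfloor$ for a constant $c\in(0,1)$, and let $p=1/(16N)$. For large $b$ we have $p\le1/m$. A hierarchy of size at most $N$ has height at most $N$ and width at most $\log_2N\le b$. By Theorem 1, it reproduces the trajectory with probability at most
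$$3\exp\!\left(-\frac l{19200Nm^2}\right)\le3\exp(-c_1Nb/c^2)$$
for an absolute constant $c_1>0$.

Describe each task by its variables, its table and a separator. A table entry is "terminal", an action or a task. The whole hierarchy takes at most $2N$ symbols from an alphabet of size $n+m+N+2$. There are thus at most $\exp(c_2Nb)$ such hierarchies, for an absolute constant $c_2$. Choose $c$ so that $c_1/c^2\ge2c_2$, and take a union bound. □

If no failure is tolerated, a stronger bound holds, and it does not need line 2.

**Theorem 2** *In any Switchboard domain, a hierarchy that reaches the goal with probability one under call-and-return execution has width at least $m/2$ or height at least $2^b$.*

**Proof:** Suppose the width is below $m/2$. Write $s^+$ for the successor of $s$ under the optimal action when no switch flips. Every state that differs from $s^+$ only in its switches is also a possible successor.

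We choose possible states $s_0,\dots,s_{2^b-1}$ with the following invariant: after $s_t$ is processed, some task $R$ in stack position at least $t+1$ is not terminal at $s_t^+$. No job is finished in these states. They occur with positive probability, so execution does not fail on them. For $t=0$, take $R$ to be the root. For $t\le2^b-2$, there are two cases.

Suppose that some task $T$ below $R$ is not terminal at some possible successor. Starting from that successor, flip one switch that $T$ does not read. There are more than $m/2$ choices, and they activate distinct jobs. Choose one that activates a job whose counter $T$ does not read, and call the resulting state $s_{t+1}$. Then $T$ is terminal at neither $s_{t+1}$ nor $s_{t+1}^+$. It stays on the stack and replaces $R$ in the invariant.

Otherwise, every task below $R$ is terminal at every possible successor. Let $T=\pi_R(s_t^+)$. Flipping in $s_t^+$ any one switch that $R$ does not read gives a state at which $R$ becomes the last task and selects $T$. These states have more than $m/2\ge1$ distinct active jobs, so $T$ cannot be primitive. Choose $s_{t+1}$ among them so that $T$ does not read the active counter. Then $T$ is pushed and is not terminal at $s_{t+1}^+$, so it replaces $R$.

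At $t=2^b-1$ the stack holds at least $2^b$ tasks. □

### 4.2. Matching Constructions

We now fix any domain and any policy with horizon $l$ and a guide of size $\beta$. In the constructions, the nodes of a branching program become tasks with a common termination predicate. Each internal node reads its variable and calls the appropriate successor, and the whole path later leaves the stack at once. Every task also reads the variables of its termination predicate.

**Lemma 3** *For each literal $\lambda$ and each $\tau\ge1$, there is a task* Chain($\lambda,\tau$) *with termination predicate $\lambda$ whose sub-hierarchy has width at most $d+1$ and size $O(\beta\tau)$. It reproduces every segment of a trajectory of the policy that has at most $\tau$ steps and in which $\lambda$ first holds at the last state.*

**Proof:** Take $\tau$ copies of the guide, with every task terminating on $\lambda$. A sink $(a,W)$ of copy $i$ reads the current assignment $\omega$ to $W$ and calls a task specific to $i$, this sink and $\omega$. That task executes $a$ if $W$ has value $\omega$. Otherwise it calls the source of copy $i+1$, or acts arbitrarily if $i=\tau$.

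Each step changes $W$, so copy $i$ executes the $i$th action. No task is terminal before the last state, and all of them are terminal there. Each copy has $O(2^d\beta)$ tasks. □

**Theorem 3** *(a) There is a hierarchy of width at most $d+1$ and size $O(\beta l)$ that reproduces the policy's trajectory with probability one.*

*(b) Every successful trajectory of the policy with distinct states is reproduced by a hierarchy of width at most $\max(3,d+1)$ and size*
$$O\big(n^{3/2}\sqrt{\beta l}+n\beta+n^2\big).$$

**Proof:** For (a), use Chain($g=1,l$).

For (b), we cut the trajectory by one variable per level, as HEXQ does (Hengst, 2002), and store only the exceptional cuts. Name the variables $x_1,\dots,x_n$, and let $\tau=\lceil\sqrt{nl/\beta}\rceil$. A segment is *long* if it has more than $\tau$ steps.

A segment of level $r$ has a label $\lambda$, which is a literal that first holds at its last state. On its other states, $x_1,\dots,x_{r-1}$ are constant. The whole trajectory has level 1 and label $g=1$.

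Cut each long segment of level $r$ at every interior state where $x_r$ has just changed. The last piece keeps the label $\lambda$. Every other piece is labeled by the literal on $x_r$ that is false at its start. The pieces are segments of level $r+1$. A segment of level $n+1$ has one step, so the cutting stops.

Call a piece *exceptional* if it is long or is the last piece of its segment. Segments of one level share no steps, so each level has at most $l/\tau$ long segments. Hence there are at most $2nl/\tau$ exceptional pieces in all.

The task Loop($r,\lambda$) terminates on $\lambda$. It reads $x_r$ and calls Lookup($r,\lambda,\mu$), where $\mu$ is the currently false literal on $x_r$. Lookup($r,\lambda,\mu$) is a trie that tests $x_1,\dots,x_n$ in order, with every node terminating on $\lambda\vee\mu$. It stores the start states of the exceptional pieces that were cut from a level-$r$ segment labeled $\lambda$ and that start with $\mu$ false. It acts as follows.

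- At a stored state whose piece has label $\nu$, it calls Loop($r+1,\nu$) if the piece is long and Chain($\nu,\tau$) otherwise.
- At any other state, it calls Chain($\mu,\tau$).

Calls to Loop tasks increase the level, so the task graph is acyclic.

We show by downward induction on $r$ that Loop($r,\lambda$) reproduces each long level-$r$ segment labeled $\lambda$. The states are distinct, so Lookup classifies each piece correctly. The task that it calls reproduces the piece, by Lemma 3 or by induction. Both $\lambda$ and $\mu$ are false before the last state of the piece, and at least one holds there. The trie nodes therefore terminate exactly at that state. Loop terminates there if and only if the piece is the last one.

The root is Loop($1,g=1$) if the trajectory is long, and Chain($g=1,\tau$) otherwise. The Loop tasks and tries have total size $O(n^2+n^2l/\tau)$. The $2n$ chains are shared and have total size $O(n\beta\tau)$. Substituting $\tau$ gives the bound. □

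In Corollary 2, both $n$ and $\beta$ are polylogarithmic in $l$. The minimum sizes there are consequently $\tilde\Theta(l)$ and $\tilde\Theta(\sqrt l)$. We next match the width in Corollary 1, using a random hitting set.

**Theorem 4** *For $\varepsilon\in(0,1)$, let $w=\min\{n,\lceil\sqrt{n\ln(l/\varepsilon)}\rceil\}$. There is a hierarchy of width $O(w)$ and height $O(w\beta)$ that reproduces the policy's trajectory with probability at least $1-\varepsilon$.*

**Proof:** If $w=n$, use a single task that reads every variable. Otherwise let $Y$ be a uniformly random set of $w$ variables.

For a partial assignment $\rho$ and $0\le i\le w$, let Hold($\rho,i$) be a copy of the guide whose nodes terminate when the state disagrees with $\rho$. A sink $(a,W)$ of this copy acts as follows.

- If $W\subseteq\operatorname{dom}\rho$, it executes $a$.
- Otherwise, if $i<w$, it extends $\rho$ by the current values of $W$ to obtain $\rho'$, and calls Hold($\rho',i+1$).
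- Otherwise it acts arbitrarily, and we say that it *overflows*.

The root calls Hold($\rho_0,0$), where $\rho_0$ is the current assignment to $Y\cup\{g\}$. Keep only the tasks reachable from the root. The width is at most $(d+1)(w+1)$, and the height is at most $1+(w+1)\beta$.

Until an overflow, the stack consists of the root followed by paths through copies with assignments $\rho_0\subseteq\dots\subseteq\rho_r$. The last path was traced at the current state, so it executes the correct action, and that action violates $\rho_r$. Because the assignments are nested, the terminal tasks form a suffix of the stack. Line 1 removes them all, and line 2 passes. The surviving sink or root then calls a fresh copy. At the goal, $g$ changes and every task terminates. It therefore suffices to bound the probability of an overflow.

At the first overflow, the stack holds copies $0,\dots,w$. Let copy $i$ have been entered at time $t_i$, with assignment $\rho_i$ and sink $(a_i,W_i)$. For every $i$ we have $W_i\not\subseteq\operatorname{dom}\rho_i$. If $t_i=t_{i+1}$, then $W_{i+1}=W_i\subseteq\operatorname{dom}\rho_{i+1}$, a contradiction. Thus $t_0<\dots<t_w$.

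For $i<w$, the step taken at time $t_i$ changes some $y_i\in W_i\subseteq\operatorname{dom}\rho_{i+1}$. Copy $i$ survives that step, so $y_i\notin\operatorname{dom}\rho_i$. The $y_i$ are therefore distinct. Copy 0 also survives, so between times $t_0$ and $t_w$ at least $w$ distinct variables change while no variable of $Y$ does.

Now fix the policy's trajectory, which is independent of $Y$. For each time $t_0$, consider the first $w$ distinct variables to change after it, if there are that many, breaking ties by index. An overflow requires $Y$ to miss one of these at most $l$ sets. This has probability at most
$$l(1-w/n)^w\le le^{-w^2/n}\le\varepsilon.$$
By averaging, some fixed $Y$ attains this bound. □

This hierarchy may have exponentially many tasks. Its significance is that, together with Corollary 1, it locates within a factor $O(\log l)$ the worst-case width at which the required height falls from $\Omega(l/n^2)$ to a polynomial in $n$ and $\beta$.

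Finally, aborts let a small hierarchy simulate the polling execution of Kaelbling (1993) and Dietterich (2000).

**Theorem 5** *Under aborting execution, a hierarchy of width at most 2 and size $O(n+\beta)$ executes the policy on every trajectory.*

**Proof:** Let Watch($i,v$) terminate when $x_i\ne v$. The root reads $x_1$ and calls Watch($1,v$) with its current value $v$. For $i<n$, Watch($i,v$) does the same for $x_{i+1}$. Watch($n,v$) calls a single copy of the guide, whose nodes terminate at the goal and whose sinks execute their actions.

After a step that does not reach the goal, let $x_i$ be the first variable that changed. Its Watch task is removed together with everything below it. The parent rebuilds the stack, and the guide is evaluated at the new state. □

**Corollary 3** *There are Switchboard domains in which reaching the goal with probability one takes size $O(n)$ under aborting execution, but size $2^{\Omega(\sqrt n)}$ under call-and-return execution.*

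**Proof:** Let $m$ be the least power of two with $m\ge2b$. Then $n=\Theta(b^2)$ and $\beta=O(n)$. Apply Theorems 2 and 5. □

## 5. Conclusion

We have shown how compact a consistent hierarchy can be when each task acts and terminates on its own variables. Funnel abstractions of this kind and subtask sharing cannot guarantee a size polynomial in the number of variables, even when the flat policy and value function are simple and safety is waived. For policies with small guides, the linear dependence on $l$ in HI-MAT's subtask count can be reduced to a square root if only the observed trajectory must be reproduced. For hierarchies with small abstractions it cannot be reduced further, and the dependence remains nearly linear if they must also succeed on new trajectories.

Our constructions preserve policies, and we do not claim that their abstractions are safe for value functions. Our lower bounds use stochastic dynamics, and they exceed polynomials in $n$ only when $l$ does. We leave open the factor $\log l$ in the width threshold, the case of deterministic domains, and the size needed under call-and-return execution when a small probability of failure is allowed. Theorem 5 suggests that hierarchy discovery may gain from parses in which a parent can end before its child.
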